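\documentclass[11pt,letterpaper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\Qbar}{\overline{\mathbb{Q}}}
\newcommand{\Gal}{\operatorname{Gal}}
\newcommand{\GQ}{\mathcal{G}}

\title{The Algebraic Degree of Isolated Real Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An isolated complex solution of a system of integer polynomials of degree $d$
in $n$ variables has algebraic degree at most $d^n$. For isolated {\em real}
solutions, Hansen, Kouck\'y, Lauritzen, Miltersen and Tsigaridas proved the
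bound $(2d+1)^n$ and asked for an improvement. We show that the extra factor
$2^n$ is necessary: the best constant in the bound $O(d)^n$ is exactly $2$.
For each fixed $d$ the maximal degree grows exponentially in $n$ with base
between $2d-2$ and $2d-1$, and for quadratic systems the base is exactly $3$.
\end{abstract}

\section{Introduction}

Consider a system of equations $f_1=\dots=f_m=0$, where the $f_i$ are integer
polynomials in $n$ variables of total degree at most $d$, and $m$ is
arbitrary. A solution $x$ that is isolated in the Euclidean topology has
algebraic coordinates, and we call $[\QQ(x_1,\dots,x_n):\QQ]$ its
{\em degree}. Bounds on this degree govern the size of an exact description
of $x$ and the precision needed to recover $x$ from an approximation. What can
be said depends on the space in which $x$ is isolated.

{\it Complex solutions. }
If $x$ is isolated among the complex solutions, then so are its Galois
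conjugates. By B\'ezout's inequality its degree is at most $d^n$. The
equations $x_i^d=p_i$, with distinct primes $p_i$, attain this bound.

{\it Real solutions. }
If $x$ is only isolated among the real solutions, it may be a singular point
of a complex solution set of large dimension, and B\'ezout's inequality does
not apply. The Oleinik--Petrovskii--Thom--Milnor bound $d(2d-1)^{n-1}$ on the
{\em number} of isolated real solutions \cite{Milnor} does not directly apply
either, since the conjugates of $x$ need not be real. Basu, Pollack and Roy
\cite[Corollary 13.18]{BPR} bound the degree by $O(d)^n$, as a consequence of
their sampling theorem.

{\it Stochastic games. }
Hansen, Kouck\'y, Lauritzen, Miltersen and Tsigaridas \cite{HKLMT} showed that
the value vector of a Shapley game is an isolated real solution of a
polynomial system. To obtain an exact algorithm with explicit parameters they
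replaced $O(d)^n$ by $(2d+1)^n$. They did not expect this bound to be final,
and posed its improvement as an open problem. The games have since been
analysed by special methods. Oliu-Barton \cite{OB}, building on Attia and
Oliu-Barton \cite{AOB}, bounded the degree of the value by the number of pure
stationary strategies, and values can now be approximated in polynomial time
\cite{ACIT}. These methods do not address the general algebraic question. In
particular they leave open whether the true bound is close to $d^n$ or to
$(2d)^n$.

\subsubsection*{Our Results}

Let $D(n,d)$ be the largest degree of an isolated real solution of a system of
integer polynomials of degree at most $d$ in $n$ variables. Our main theorem
is:

\vspace{5pt}
{\bf Theorem.}
{\em
\begin{enumerate}[(i)]
\item For all $n$ and $d$ we have $D(n,d)\le(2d-1)^n$.
\item For every fixed $d\ge3$ we have $D(n,d)\ge(2d-2)^{n-o(n)}$. For
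  quadratic systems we have $D(n,2)=3^{n-o(n)}$.
\item For every $\epsilon>0$ we have $D(n,d)\ge((2-\epsilon)d)^n$ whenever both
  $n$ and $d$ are large enough. In particular, the least constant $C$ such
  that $D(n,d)\le(Cd)^n$ for all $n,d$ is $C=2$.
\end{enumerate}}
\vspace{5pt}

Part (i) is a routine sharpening of the deformation argument of \cite{HKLMT}.
The contribution of this paper is the lower bounds. They do not depend on huge
coefficients: for fixed $d$, we come arbitrarily close to the bases in (ii)
with at most $n$ equations whose coefficients have $O(n\log n)$ bits.

The theorem also determines the constant in the degree bound of the sampling
theorem. Every connected component of the real solution set contains a point
of degree at most $(2d-1)^n$, and there are systems with real solutions in
which {\em every} real solution has degree as large as in (ii) and (iii). For
instance:

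{\em There are systems of quadratic equations in $n$ variables that have real
solutions, but none of degree less than $3^{n-o(n)}$.}

In contrast, a solvable quadratic system always has a complex solution of
degree at most $2^n$. The same exponential factor is unavoidable in bounds on
the coefficients of the defining polynomial (Corollary~\ref{cor:bits}).

We know of no earlier lower bound on $D(n,d)$ that exceeds $d^n$. B\'ezout's
inequality is known to fail over the reals for equations of unequal degrees;
see Barone and Basu \cite{BB}. The examples there are grids, which stay below
$d^n$ when $d$ is the largest degree. Closer to our subject is polynomial
optimization. Nie and Ranestad \cite{NR} showed that a generic problem with $k$
equality constraints has $\binom nk d^k(d-1)^{n-k}$ complex critical points,
and these numbers sum to $(2d-1)^n$. Jeronimo, Perrucci and Tsigaridas
\cite{JPT} proved upper bounds of this type without genericity. However, a
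generic minimizer does not give a lower bound on $D(n,d)$. To make it an
isolated solution one would equate the objective with its optimal value, and
that value is itself an algebraic number of very high degree.

So we need a problem with a {\em rational} critical value, taken at about as
many critical points as a generic problem has in total. These points must be
conjugate to each other, and one of them must be a real local minimum. We start
from a small problem, a {\em block}, whose objective and constraints are affine
in $P_1(y_1),\dots,P_s(y_s)$, for univariate polynomials $P_i$ of degree $d$.
Its critical points lie over the vertices of the hyperplane arrangement given
by the critical values of the $P_i$. A sum of many copies of a block has very
many critical points and few critical values, as in Chmutov's construction of
hypersurfaces with many nodes \cite{Chmutov}. The difficulty is that the
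critical points with a typical value are saddles.

We overcome it in two steps. First, we let one critical value of each $P_i$
move and keep the other $d-2$ fixed. We prove that the resulting family of
blocks is irreducible, and that every vertex that avoids the moving values is a
local minimum for {\em some} real member of the family. Second, we take the
copies to be the conjugates of one member defined over a totally real number
field, chosen so that each vertex is a local minimum in equally many real
embeddings. The Galois group permutes the copies almost arbitrarily, and it
thereby carries one real local minimum to a very large set of saddles. To find
the field we use the method of Moret-Bailly \cite{MB} together with Hilbert's
irreducibility theorem.

The moving critical value accounts for the difference between $2d-2$ and
$2d-1$. For $d=2$ no critical value has to move, and the bounds meet. We have
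not closed this gap for $d\ge3$. Also, our lower bounds concern degrees and
defining polynomials only. They say nothing about separation bounds, or about
the number of isolated real solutions, which is the subject of a conjecture of
Ottaviani and Shapiro \cite{Shapiro}.

\subsubsection*{Structure of the paper}
Section~\ref{sec-pre} fixes notation and states the classical results that we
use. Section~\ref{sec-upp} proves part (i) of the theorem.
Section~\ref{sec-crit} constructs the families of univariate polynomials, and
Section~\ref{sec-low} uses them to prove part (ii). Section~\ref{sec-cons}
proves part (iii) and the consequences for sampling and coefficient size.

\section{Preliminaries}
\label{sec-pre}

\subsubsection*{Algebraic points}

We view $\Qbar$ as a subfield of $\CC$ and write $\GQ=\Gal(\Qbar/\QQ)$. The
degree of a point $x\in\Qbar^n$ is the size of its $\GQ$-orbit. For suitable
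integers $k_i$ the number $x_1+k_2x_2+\dots+k_nx_n$ generates
$\QQ(x_1,\dots,x_n)$. After a linear change of variables, $D(n,d)$ is therefore
also the largest degree of a single {\em coordinate} of an isolated real
solution, which is the quantity considered in \cite{HKLMT}. We allow rational
coefficients, since denominators can be cleared. We write
$[s]=\{1,\dots,s\}$.

\subsubsection*{Irreducibility}

A variety over $\QQ$ is {\em geometrically irreducible} if it is irreducible
over $\CC$. Products of such varieties are geometrically irreducible. A finite
\'etale morphism of degree $\delta$ is an unramified covering with $\delta$
sheets. Between smooth varieties over $\QQ$, it is a local homeomorphism on real
points. The word {\em general} refers to all members of some nonempty Zariski
open set.

\begin{theorem}[Bertini; {\cite[Th\'eor\`eme 6.3]{Jou}, \cite[Section II.6.3]{Sha}}]
\label{thm:bertini}
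Let $V$ be an irreducible complex variety.
\begin{enumerate}[(a)]
\item If $V\to\Aff^M$ is a morphism whose image has dimension at least $2$,
  then the preimage of a general hyperplane is irreducible. It is smooth if $V$
  is smooth.
\item If $V\to S$ is a dominant morphism and $\CC(S)$ is algebraically closed
  in $\CC(V)$, then the general fibre is irreducible.
\end{enumerate}
\end{theorem}

In the next two theorems, $U\subseteq\Aff^\rho$ is a nonempty Zariski open set
over $\QQ$, and $W\to U$ is a finite \'etale morphism over $\QQ$ with fibres
$W_t$.

\begin{theorem}[Hilbert; {\cite[Chapter 3]{Serre}}]
\label{thm:hilbert}
If $W$ is irreducible over $\QQ$, then the points $t\in U(\QQ)$ for which $\GQ$
acts transitively on $W_t$ are dense in $\RR^\rho$.
\end{theorem}

The following form of Chebotarev's theorem is needed only to control the size
of coefficients. Suppose that $W$ is geometrically irreducible, and let $G$ be
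the monodromy group of $W(\CC)\to U(\CC)$. It is a transitive group of
permutations of a fibre. There is a number field $K$ such that, for every
$t\in U(\QQ)$, the action of $\Gal(\Qbar/K)$ on $W_t$ is given by a
homomorphism $\chi_t$ to $G$, well defined up to conjugation in $G$.

\begin{theorem}[Chebotarev, Lang--Weil; see \cite{Eke}]
\label{thm:cheb}
For all but finitely many primes $\mathfrak p$ of $K$ with prime residue field
$\FF_p$, and for every $\gamma\in G$, there is $\bar t\in\FF_p^\rho$ with the
following property. If $t\in U(\QQ)$ is $p$-integral and reduces to $\bar t$,
then $\chi_t$ is unramified at $\mathfrak p$ and maps Frobenius to a conjugate
of $\gamma$.
\end{theorem}

\subsubsection*{Critical values of real polynomials}

Call a sequence of real numbers {\em alternating} if its consecutive
differences are nonzero and alternate in sign.

\begin{theorem}[Davis \cite{Davis}]
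\label{thm:davis}
Let $d\ge3$. For every alternating sequence $v_1,\dots,v_{d-1}$ there is a real
polynomial $P$ of degree $d$ with critical points $\xi_1<\dots<\xi_{d-1}$ such
that $P(\xi_l)=v_l$ for all $l$.
\end{theorem}

\section{Degree upper bounds}
\label{sec-upp}

The following theorem contains part (i) of the main theorem. The proof is the
usual deformation argument. In \cite{HKLMT} the perturbation has degree $2d+2$,
and here it has degree $2d$.

\begin{theorem}
\label{thm:upper}
Let $V\subseteq\RR^n$ be the set of real solutions of a system of integer
polynomials of degree at most $d$. Every connected component of $V$ contains an
algebraic point of degree at most $(2d-1)^n$.
\end{theorem}

\begin{proof}
Let $f$ be the sum of the squares of the polynomials, let $h=\sum_ix_i^{2d}$,
and put $f_\lambda=f+\lambda h$. Fix a component $S$. Let $h_0$ be the minimum
of $h$ on $S$, and let $S_0\subseteq S$ be the compact set where it is attained.
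Choose a compact neighbourhood $B$ of $S_0$ that meets no other component. For
$\lambda>0$ let $x_\lambda$ minimize $f_\lambda$ on $B$. Then
$f(x_\lambda)+\lambda h(x_\lambda)\le\lambda h_0$. Hence, along some sequence
$\lambda\to0$, the points $x_\lambda$ converge to a point $x\in S_0$. They are
eventually interior to $B$, so they are critical points of $f_\lambda$.

The resultant of the homogeneous parts of degree $2d-1$ of the partial
derivatives of $f_\lambda$ is a nonzero polynomial in $\lambda$, because the
partial derivatives of $h$ have no nonzero common root. So for all but finitely
many $\lambda\in\CC$, the polynomial $f_\lambda$ has at most $(2d-1)^n$ complex
critical points. Let $\Gamma$ be the union of those irreducible components of
$\{(z,\lambda)\in\CC^{n+1}:\nabla f_\lambda(z)=0\}$ on which $\lambda$ is not
constant. Then $\Gamma$ is a curve defined over $\QQ$, and it contains $(x,0)$.
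The map $\lambda:\Gamma\to\CC$ is open, so its fibre over $0$ also has at most
$(2d-1)^n$ points. This fibre is defined over $\QQ$, and therefore contains all
conjugates of $(x,0)$.
\end{proof}

\section{Polynomials with prescribed critical values}
\label{sec-crit}

From now on let $d\ge2$ and put
\[
e=\max\{d-2,\,1\} \enspace .
\]
In this section we construct an irreducible family of polynomials of degree $d$
with $e$ constant critical values, each of which occurs both as a local minimum
and as a local maximum.

\begin{proposition}
\label{prop:family}
There are distinct rational numbers $c_1,\dots,c_e$, and a finite set
$E\subset\CC$ containing them, with the following property. For every finite set
$B\subset\QQ\setminus E$ there are a smooth geometrically irreducible affine
variety $H$ of positive dimension, a family $(P_h)_{h\in H}$ of univariate
polynomials of degree $d$ with regular coefficients, and regular functions
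$a_1,\dots,a_e$ on $H$, all defined over $\QQ$, such that:
\begin{enumerate}[(a)]
\item $P_h(a_j(h))=c_j$ and $P_h'(a_j(h))=0$ for all $h\in H$ and $j\in[e]$.
\item For each $j\in[e]$, the function $P_h''(a_j(h))$ takes both positive and
  negative values on $H(\RR)$.
\item For each $b\in B$, the variety $H_b=\{(h,y):P_h(y)=b\}$ is geometrically
  irreducible, is finite \'etale of degree $d$ over $H$, and has a real point.
\end{enumerate}
\end{proposition}

The main point is irreducibility, which we establish first.

\subsection{Fixing all critical values but one}

Let $d\ge3$, so that $e=d-2$. For $a\in\CC^{d-1}$ define
\[
Q(x)=\int_0^x\prod_{l=1}^{d-1}(\xi-a_l)\,d\xi \enspace,\qquad
F_j(a)=Q(a_j) \enspace .
\]
Each $F_j$ is homogeneous of degree $d$. The map $(F_1,\dots,F_{d-1})$ is
classical; see, e.g., \cite{BCN}. We omit its last coordinate.

\begin{lemma}
\label{lem:irred}
The general fibre of $F=(F_1,\dots,F_e):\CC^{d-1}\to\CC^e$ is irreducible.
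\end{lemma}

\begin{proof}
For $d=3$ we have $F_1=a_1^2(3a_2-a_1)/6$, and each nonzero level set is the
graph of a function of $a_1\ne0$. Let $d\ge4$. Write $\gamma_1,\dots,\gamma_e$
for the coordinates on the target, and put $a_0=F_0=\gamma_0=0$.

For $\nu\in\{0,\dots,e\}$ consider the hyperplane $V_\nu=\{a_{d-1}=a_\nu\}$,
with coordinates $a_1,\dots,a_e$. On $V_\nu$ we have
$Q'(x)=\prod_{j=0}^e(x-a_j)^{m_j}$, where $(m_0,\dots,m_e)$ is obtained from
$(0,1,\dots,1)$ by adding $1$ in position $\nu$. We make three observations
about the restriction of $F$ to $V_\nu$.

First, it is finite. By homogeneity it is enough to show that only $a=0$ maps to
$0$. If $F(a)=0$, then all $d-1$ roots of $Q'$, counted with multiplicity, are
roots of $Q$. So $Q$ has a single root, which is $0$, and hence $a=0$.

Second, it is unramified where $a_0,\dots,a_e$ are distinct. Let
$u=(u_1,\dots,u_e)$ be in the kernel of the differential, and let $\dot Q$ be
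the derivative of $Q$ with respect to $a$ in the direction $u$. It is a
polynomial in $x$ of degree at most $d-1$, with $\dot Q(0)=0$ and
\begin{equation}
\label{eq:variation}
\dot Q'(x)=-Q'(x)\sum_{j=1}^e\frac{m_ju_j}{x-a_j} \enspace .
\end{equation}
For $j\ge1$ we have $Q'(a_j)=0$, so the derivative of $F_j$ in the direction $u$
is $\dot Q(a_j)$, which therefore vanishes. By \eqref{eq:variation}, $\dot Q$
has a zero of order at least $m_j$ at each such $a_j$, and of order at least
$m_0+1$ at $0$. These orders sum to $d$. Thus $\dot Q=0$, and
\eqref{eq:variation} gives $u=0$.

Third, for $0\le i<j\le e$, it maps the hyperplane $\{a_i=a_j\}$ onto
$\{\gamma_i=\gamma_j\}$ with ramification index $m_i+m_j+1$. Indeed, the
substitution $\xi=a_i+(a_j-a_i)\zeta$ shows that
$F_j-F_i=\int_{a_i}^{a_j}Q'(\xi)\,d\xi$ vanishes to exactly this order at a
general point of $\{a_i=a_j\}$.

It follows that every ramification index of $F|_{V_\nu}$ over
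$\{\gamma_i=\gamma_j\}$ is $1$ or $m_i+m_j+1$, and that there is no ramification
over any other prime divisor of $\CC^e$.

Let $R$ be the integral closure of $\CC[F_1,\dots,F_e]$ in
$\CC(a_1,\dots,a_{d-1})$. It is contained in $\CC[a_1,\dots,a_{d-1}]$. So $F$
factors through $Y=\operatorname{Spec}R$, which is normal, irreducible and
finite over $\CC^e$. Each morphism $V_\nu\to Y$ is finite, and it is surjective
because both varieties have dimension $e$. Hence every prime divisor of $Y$ is
the image of a prime divisor of $V_\nu$, and its ramification index over $\CC^e$
divides the index of the latter.

Consider a prime divisor of $Y$ over $\{\gamma_i=\gamma_j\}$. As $e\ge2$, we can
take one $\nu$ in $\{i,j\}$ and another outside $\{i,j\}$. The two resulting
values of $m_i+m_j+1$ are consecutive integers, and the ramification index
divides both. So it is $1$. All other prime divisors of $Y$ are unramified too.
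Thus $Y\to\CC^e$ is an unramified covering outside a closed algebraic subset of
codimension at least $2$. The complement of such a subset of $\CC^e$ is simply
connected, so the covering has degree $1$. This means that
$\CC(F_1,\dots,F_e)$ is algebraically closed in $\CC(a_1,\dots,a_{d-1})$, and
Theorem~\ref{thm:bertini}(b) applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:family}}

\begin{proof}
For $d=2$ take $c_1=0$, $E=\{0\}$, $H=\Aff^1\setminus\{0\}$, $P_h(y)=hy^2$ and
$a_1=0$. All claims are immediate.

Let $d\ge3$. Choose a rational point $c=(c_1,\dots,c_e)$, with distinct
coordinates, in a Zariski open set over which the fibres of $F$ are irreducible.
Then
\[
C_b=F^{-1}(c_1-b,\dots,c_e-b)
\]
is irreducible for all but finitely many $b\in\CC$. Let $E$ consist of the
exceptions together with $c_1,\dots,c_e$.

Let $H^*$ be the variety of pairs $(P,a)$ such that
$P'(x)=\alpha\prod_{l=1}^{d-1}(x-a_l)$ for some $\alpha\ne0$, and $P(a_j)=c_j$
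for all $j\in[e]$. Let $H^*_b$ be the variety of triples $(P,a,y)$ with
$(P,a)\in H^*$ and $P(y)=b$. With $a'=(a_1-y,\dots,a_{d-1}-y)$, such a triple is
the same as a triple $(y,\alpha,a')$ with $\alpha\ne0$ and
$\alpha F_j(a')=c_j-b$ for $j\in[e]$. Hence $H^*_b$ is the image of
$\CC\times(\CC\setminus\{0\})\times C_b$ under
$(y,u,a'')\mapsto(y,u^{-d},ua'')$. It is therefore irreducible for $b\notin E$.
So is $H^*$, which is the image of $H^*_b$.

Let $H\subseteq H^*$ be the affine open subset where the $a_l$ are distinct and
$P(a_{d-1})\notin B$. Where the $a_l$ are distinct, the coefficients of $P$ are
local coordinates on the space of polynomials with labelled critical points. The
differential of $(P(a_j))_{j\in[e]}$ sends a variation $\dot P$ to
$(\dot P(a_j))_{j\in[e]}$, and is surjective. Thus $H$ is smooth of dimension
$3$. On $H$ no $b\in B$ is a critical value, so $H_b\to H$ is finite \'etale of
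degree $d$.

It remains to exhibit real points. Fix $j\in[e]$, and take a real $t$ smaller
than all the $c_i$ and all elements of $B$. Form the sequence that begins with
$c_j,t$ and continues with the remaining $c_i$ in the order largest, smallest,
second largest, second smallest, and so on. It is alternating.
Theorem~\ref{thm:davis} gives a real point of $H$ at which $P''(a_j)<0$ and $P$
takes every value in $[t,c_j]$ on the real line. Symmetrically, for large $t$ we
get a real point at which $P''(a_j)>0$ and $P$ takes every value in $[c_j,t]$.
This proves (b), and provides a real point of each $H_b$.
\end{proof}

\section{Degree lower bounds}
\label{sec-low}

In this section we prove the following theorem. Since $d+e=2d-2$ for $d\ge3$,
and $d+e=3$ for $d=2$, it gives part (ii) of the main theorem when combined with
Theorem~\ref{thm:upper}.

\begin{theorem}
\label{thm:lower}
Fix $d\ge2$ and $0<\epsilon<1$. For all sufficiently large $n$ there is a system
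of at most $n$ polynomials of degree at most $d$ in $n$ variables, with integer
coefficients of bitsize $O(n\log n)$, that has an isolated real solution of
degree at least $(d+e-\epsilon)^n$.
\end{theorem}

\subsection{The single block problem}
\label{sec-block}

Fix integers $0<k<s$, and let $c_1,\dots,c_e$ and $E$ be as in
Proposition~\ref{prop:family}. Choose an affine subspace
$\Lambda\subset\Aff^s$ of dimension $s-k$ and a linear form $\varphi$ on
$\Aff^s$, both over $\QQ$. We choose them generically, so that any $s-k$ of the
$s+1$ forms $w_1,\dots,w_s,\varphi$ are linearly independent on the direction
space of $\Lambda$. Let $\ell_1,\dots,\ell_k$ be rational affine equations for
$\Lambda$.

A {\em vertex} is a pair $v=(I,j)$, where $I\subseteq[s]$ has $s-k$ elements and
$j$ is a map from $I$ to $[e]$. The number of vertices is
\[
T=\binom sk e^{s-k} \enspace .
\]
Let $w^v$ be the unique point of $\Lambda$ with $w^v_i=c_{j(i)}$ for all
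$i\in I$. It is rational. If $\Lambda$ is translated along a coordinate
$i\notin I$, then $w^v_i$ moves by the same amount. So after a general rational
translation of $\Lambda$ we have $w^v_i\notin E$ for all $v$ and all
$i\notin I$. In particular the points $w^v$ are distinct. On $\Lambda$ we can
write
\begin{equation}
\label{eq:reduced}
\varphi(w)-\varphi(w^v)=\sum_{i\in I}\lambda^v_i\,(w_i-c_{j(i)}) \enspace ,
\end{equation}
and every $\lambda^v_i$ is nonzero by the choice of $\varphi$.

Apply Proposition~\ref{prop:family} to the set $B$ of all $w^v_i$ with
$i\notin I$, and put $X=H^s$. For $x=(h_1,\dots,h_s)\in X$ and $y\in\Aff^s$
write $P_x(y)=(P_{h_1}(y_1),\dots,P_{h_s}(y_s))$. The {\em block} with parameter
$x\in X(\RR)$ is the problem
\begin{equation}
\label{eq:block}
\text{minimize}\quad\varphi(P_x(y))\qquad\text{subject to}\quad
P_x(y)\in\Lambda,\quad y\in\RR^s \enspace .
\end{equation}
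For a vertex $v=(I,j)$ define
\[
Y_v=\{(x,y)\in X\times\Aff^s:\ y_i=a_{j(i)}(h_i)\text{ for }i\in I,\ \
P_{h_i}(y_i)=w^v_i\text{ for }i\notin I\} \enspace .
\]
Let $\Omega_v$ be the set of real points of $Y_v$ at which
$\lambda^v_iP''_{h_i}(y_i)>0$ for all $i\in I$.

\begin{lemma}
\label{lem:block}
The varieties $Y_v$ are pairwise disjoint and geometrically irreducible, and the
projections $\pi:Y_v\to X$ are finite \'etale of degree $\delta=d^k$. Each
$\Omega_v$ is a nonempty open subset of $Y_v(\RR)$. If $(x,y)\in\Omega_v$, then
$y$ is a strict local minimum of \eqref{eq:block}, with value $\varphi(w^v)$.
\end{lemma}

\begin{proof}
On $Y_v$ we have $P_x(y)=w^v$, so the $Y_v$ are disjoint. The variety $Y_v$ is a
product of $s-k$ copies of $H$ and $k$ varieties of the form $H_b$, and the
conditions defining $\Omega_v$ concern the factors separately. So the claims
about $Y_v$ and $\Omega_v$ follow from Proposition~\ref{prop:family}.

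Let $(x,y)\in\Omega_v$, and let $y'$ be a feasible point close to $y$. By
\eqref{eq:reduced},
\[
\varphi(P_x(y'))-\varphi(w^v)
=\sum_{i\in I}\lambda^v_i\bigl(P_{h_i}(y'_i)-P_{h_i}(y_i)\bigr) \enspace .
\]
The $i$th term is positive unless $y_i'=y_i$. If all terms vanish, then
$P_x(y')=w^v$. For $i\notin I$ the number $y'_i$ is then a root of
$P_{h_i}-w_i^v$ close to $y_i$, so it equals $y_i$.
\end{proof}

\subsection{Totally real families of blocks}
\label{sec-real}

A {\em marking} of a finite set $Z\subset X(\CC)$ is a subset $M$ of
$\bigcup_vY_v(\CC)$ that $\pi$ maps bijectively onto $Z$. If $Z$ has $NT$
elements, we call $M$ {\em good} if it has exactly $N$ points in each
$\Omega_v$. A set with a good marking consists of real points.

We look for sets $Z$ that are stable under $\GQ$ and have a good marking with
many conjugates. The next proposition provides a family of candidates with a
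rational parameter space. The use of the Jacobian in its proof follows
Moret-Bailly \cite{MB}.

\begin{proposition}
\label{prop:real}
There is an integer $g\ge0$ such that the following holds for infinitely many
$N\ge g$. Put $r=NT$ and $\rho=r-g$. There are a Zariski open set
$U\subseteq\Aff^\rho$ and a closed subvariety of $U\times X$ that is finite
\'etale of degree $r$ over $U$, both defined over $\QQ$, whose fibres
$Z_t\subset X$ have these properties:
\begin{enumerate}[(a)]
\item There is a nonempty open box $\mathcal B\subseteq U(\RR)$ such that $Z_t$
  has a good marking for every $t\in\mathcal B$.
\item Let $v(1),\dots,v(\rho)$ be a sequence in which one vertex occurs $N-g$
  times and every other vertex occurs $N$ times. Then the variety
  \[
  W=\{(t,\eta_1,\dots,\eta_\rho):\ t\in U,\ \eta_l\in Y_{v(l)},\
  \pi(\eta_1),\dots,\pi(\eta_\rho)\text{ are distinct points of }Z_t\}
  \]
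  is geometrically irreducible. It is finite \'etale of degree
  $\delta^\rho\,r!/g!$ over $U$.
\end{enumerate}
\end{proposition}

\begin{proof}
We only use that $X$ is smooth, affine and of positive dimension, and the
properties of $Y_v$ and $\Omega_v$ in the first two sentences of
Lemma~\ref{lem:block}.

{\it Reduction to a curve. }
Suppose that $\dim X\ge2$. The sets $\pi(\Omega_v)$ are nonempty and open in
$X(\RR)$, so we can choose distinct points $x_v\in\pi(\Omega_v)$. By
interpolation there is a real polynomial $f$ that vanishes at every $x_v$ and
has nonzero differential along $X$ there. Every polynomial close to $f$, of at
most the same degree, then has a zero in each $\pi(\Omega_v)$. Apply
Theorem~\ref{thm:bertini}(a) to the maps from $X$ and from the $Y_v$ given by
all monomials of at most this degree. We obtain such a polynomial, with rational
coefficients, whose zero set $X'\subset X$ is smooth and geometrically
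irreducible and has geometrically irreducible preimage in every $Y_v$. We
replace $X$, $Y_v$ and $\Omega_v$ by $X'$ and its preimages. After repeating
this, we may assume that $X$ is a curve.

Let $C$ be the smooth projective model of $X$, and let $g$ be its genus. Choose
pairwise disjoint open arcs $\mathcal I_v\subseteq\pi(\Omega_v)$. Fix an
effective divisor $A_0$ on $C$, defined over $\QQ$, of degree $r_0>0$.

{\it A real divisor in a rational class. }
We claim that, for infinitely many multiples $N$ of $r_0$, the divisor
$A=(NT/r_0)A_0$ is linearly equivalent to a sum $\Delta^\circ$ of distinct
points, $N$ from each arc. For $g=0$ this is clear, so let $g\ge1$, and let $J$
be the Jacobian of $C$. For a multiple $N$ of $r_0$ consider the real analytic
map
\[
\Phi_N:\prod_v\mathcal I_v^{\,N}\to J(\RR)
\]
that sends a tuple to the class of its sum minus $(NT/r_0)A_0$.

Fix a multiple $N_1\ge g$ of $r_0$. An arc contains $g$ distinct points at which
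no nonzero holomorphic differential vanishes simultaneously, and $\Phi_{N_1}$ is
a submersion at every tuple containing such points. Since $J(\RR)$ is a compact
abelian Lie group, its torsion points are dense. So there is a tuple $\mathbf x$
at which $\Phi_{N_1}$ is a submersion and takes a value of finite order $n_0$.

Let $N$ be any positive multiple of $3n_0N_1$. Repeating $\mathbf x$ exactly
$N/N_1$ times gives a zero of $\Phi_N$, and the zero set is a manifold near it.
Given two positions in the long tuple, some copy of $\mathbf x$ contains neither
of them, and $\Phi_N$ is a submersion in the variables of that copy alone. Hence
the points in the two positions can be varied freely within the zero set, and
the locus where they coincide is nowhere dense in it. So $\Phi_N$ has a zero
whose points are all distinct. This proves the claim, and we may assume that
$N\ge3g$.

{\it The parameter space. }
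By the Riemann--Roch theorem, the complete linear system $|A|$ is a projective
space over $\QQ$ of dimension $\rho=r-g$. The divisor $\Delta^\circ$ is one of
its real points.

Call an effective divisor $R$ of degree $g$ {\em special} if $\dim|R|>0$. The
special divisors form a closed set of dimension at most $g-1$, which is empty if
$g=0$. For each of them $\dim|A-R|=r-2g$, because $r-g\ge2g-1$. Hence the members
of $|A|$ that contain a special divisor form a closed set of dimension less than
$\rho$. Let $U$ be the set of members of $|A|$ that lie in a fixed rational
affine chart, consist of $r$ distinct points of $X$, and contain no special
divisor. It is Zariski open and nonempty. For $t\in U$ let $Z_t$ be the
corresponding set of points.

Simple real points of a divisor stay real under small real perturbations. So all
real members of $|A|$ close to $\Delta^\circ$ have $N$ points in each arc
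$\mathcal I_v$, and therefore have a good marking. They include a box contained
in $U(\RR)$. This proves (a).

{\it Irreducibility. }
It is clear that $W\to U$ is finite \'etale of the stated degree. Thus $W$ is
smooth, and its irreducible components over $\CC$ are disjoint and have
dimension $\rho$. We claim that the projection
\[
W\to Y_{v(1)}\times\dots\times Y_{v(\rho)}
\]
is injective. If $(t,\eta)$ and $(t',\eta)$ lie in $W$, then removing the points
$\pi(\eta_l)$ from $Z_t$ and from $Z_{t'}$ leaves two linearly equivalent
effective divisors of degree $g$. They are not special, so they are equal, and
$t=t'$. The target of the projection is geometrically irreducible of dimension
$\rho$. The image of each component of $W$ therefore contains a dense open
subset of the target, and by injectivity there is only one component.
\end{proof}

\subsection{Specialization using Hilbert's irreducibility theorem}

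\begin{lemma}
\label{lem:special}
Let $U\subseteq\Aff^\rho$ be Zariski open, and let $W\to U$ be finite \'etale
with $W$ geometrically irreducible, all over $\QQ$. Let
$\mathcal B\subseteq U(\RR)$ be a nonempty open box. For every $q\ge2$ there are
rational points $t_1,\dots,t_q\in\mathcal B$, of bitsize $O(q\log q)$, such that
$\GQ$ acts transitively on $W_{t_1}\times\dots\times W_{t_q}$. The implied
constant depends only on $W\to U$ and $\mathcal B$.
\end{lemma}

\begin{proof}
Without the bound on the bitsize, this is Theorem~\ref{thm:hilbert} for
$W^q\to U^q$. To get the bound we follow the proof of Hilbert's theorem by
congruences \cite{Eke}. Let $G$ and $K$ be as in Theorem~\ref{thm:cheb}. Choose
primes $\mathfrak p_{i,\gamma}$ to which that theorem applies, one for each
$i\in[q]$ and $\gamma\in G$, lying over distinct rational primes. By the prime
ideal theorem these rational primes can be taken to be $O(q\log q)$. Their
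product $\Pi$ then has $O(q\log q)$ bits.

Prescribe $t_i$ modulo $\Pi$ so that $\chi_{t_i}$ is unramified at all the
chosen primes, with Frobenius conjugate to $\gamma$ at $\mathfrak p_{i,\gamma}$
and trivial at $\mathfrak p_{i',\gamma}$ for $i'\ne i$. Let $c$ be a positive
integer such that every side of $\mathcal B$ is longer than $1/c$. The points of
$(c\Pi+1)^{-1}\ZZ^\rho$ with the prescribed residues form a translate of
$\frac{\Pi}{c\Pi+1}\ZZ^\rho$. So one of them lies in $\mathcal B$, and we take
it as $t_i$.

The image of $\Gal(\Qbar/K)$ in $G^q$ intersects the $i$th factor in a subgroup
that meets every conjugacy class of $G$. By Jordan's lemma, such a subgroup is
all of $G$. Hence the image is $G^q$, which acts transitively on the product.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
The $s+1$ numbers $\binom sk d^ke^{s-k}$, for $0\le k\le s$, sum to $(d+e)^s$.
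So we can fix $0<k<s$ such that the block of Section~\ref{sec-block} satisfies
$(T\delta)^{1/s}>d+e-\epsilon$. Next we fix $N$ as in
Proposition~\ref{prop:real}, with $r=NT$, so large that
\begin{equation}
\label{eq:beta}
\beta:=\frac{(T\delta)^r}{\delta^g(r+1)^T}>(d+e-\epsilon)^{sr} \enspace .
\end{equation}
All these data depend only on $d$ and $\epsilon$. Choose a regular function
$\theta$ on $X$, defined over $\QQ$, that is injective on $Z_t$ for some
$t\in\mathcal B$. After shrinking $U$ and $\mathcal B$ we may assume that it is
injective on $Z_t$ for all $t\in U$.

{\it The equations. }
We combine the $r$ blocks with parameters in $Z_t$ by restriction of scalars.
Introduce $sr$ variables $u=(u_{il})$, where $i\in[s]$ and $0\le l<r$. For
$x\in Z_t$ define $y^x(u)\in\Aff^s$ by
\[
y^x_i(u)=\sum_{l=0}^{r-1}u_{il}\,\theta(x)^l \enspace .
\]
Let $\Sigma_t$ be the following system of $kr+1\le sr$ equations of degree at
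most $d$:
\begin{align}
\sum_{x\in Z_t}\theta(x)^l\,\ell_\mu\bigl(P_x(y^x(u))\bigr)&=0
\qquad(\mu\in[k],\ 0\le l<r) \enspace , \label{eq:constr}\\
\sum_{x\in Z_t}\varphi\bigl(P_x(y^x(u))\bigr)&=N\sum_v\varphi(w^v) \enspace .
\label{eq:obj}
\end{align}
Each coefficient on the left is the sum over $Z_t$ of a regular function on $X$
defined over $\QQ$. It is therefore a regular function of $t\in U$, defined over
$\QQ$. The right-hand sides are rational constants. So if $t$ is rational of
bitsize $L$, then $\Sigma_t$ has rational coefficients of bitsize $O(L)$.

The Vandermonde matrix $(\theta(x)^l)$ is invertible. Hence the linear map
$u\mapsto(y^x(u))_{x\in Z_t}$ is bijective, and \eqref{eq:constr} says that
$P_x(y^x(u))\in\Lambda$ for every $x\in Z_t$. For a marking $M$ of $Z_t$, let
$u(M)$ be the unique point with $M=\{(x,y^x(u(M))):x\in Z_t\}$. Distinct
markings give distinct points.

{\it Isolation. }
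Let $t\in\mathcal B$ be rational, and let $M$ be a good marking of $Z_t$. The
points of $Z_t$ are real, so $u\mapsto(y^x(u))_{x\in Z_t}$ is an isomorphism of
real vector spaces. By Lemma~\ref{lem:block}, each $y^x(u(M))$ is a strict local
minimum of its block, and the values of these minima sum to the right-hand side
of \eqref{eq:obj}. Hence $u(M)$ is a real solution of $\Sigma_t$. At any other
nearby real solution of \eqref{eq:constr}, no term on the left of \eqref{eq:obj}
is smaller and some term is larger. So $u(M)$ is isolated.

{\it The degree. }
Let $q=\lfloor n/(sr)\rfloor$, and take $t_1,\dots,t_q$ from
Lemma~\ref{lem:special}. Choose a good marking $M_i$ of each $Z_{t_i}$. Our
system consists of $\Sigma_{t_1},\dots,\Sigma_{t_q}$, in disjoint sets of
variables, together with equations that set the remaining variables to zero. It
has at most $n$ equations, and after clearing denominators its coefficients have
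bitsize $O(n\log n)$. It has the isolated real solution
\[
u^*=(u(M_1),\dots,u(M_q),0,\dots,0) \enspace .
\]

The sets $Z_{t_i}$ and the varieties $Y_v$ are defined over $\QQ$. So for
$\sigma\in\GQ$ the set $\sigma M_i$ is again a marking of $Z_{t_i}$, with $N$
points in each $Y_v$. The identity $\sigma(y^x(u))=y^{\sigma x}(\sigma u)$ gives
$\sigma(u(M_i))=u(\sigma M_i)$. The degree of $u^*$ is thus the number of
conjugates of the tuple $(M_1,\dots,M_q)$.

Say that a marking of $Z_t$ {\em contains} the point
$(t,\eta_1,\dots,\eta_\rho)\in W_t$ if it contains every $\eta_l$. A marking
with $N$ points in each $Y_v$ contains exactly $(N!)^T/g!$ points of $W_t$. Each
conjugate of $(M_1,\dots,M_q)$ therefore contains, coordinatewise, exactly
$((N!)^T/g!)^q$ elements of $W_{t_1}\times\dots\times W_{t_q}$. By transitivity,
every element of this product is contained in some conjugate. It follows that
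\[
\deg u^*\ \ge\ \left(\frac{\delta^{r-g}\,r!/g!}{(N!)^T/g!}\right)^q
=\left(\delta^{r-g}\,\frac{r!}{(N!)^T}\right)^q\ \ge\ \beta^q \enspace .
\]
The last step uses that $r!/(N!)^T$ is the largest of at most $(r+1)^T$
multinomial coefficients whose sum is $T^r$. Since the inequality
\eqref{eq:beta} is strict, we have $\beta^q\ge(d+e-\epsilon)^n$ for all large
$n$.
\end{proof}

\section{Consequences for large degree, sampling and coefficient size}
\label{sec-cons}

To make the lower bound uniform in $d$ we use a substitution.

\begin{lemma}
\label{lem:subst}
For all $n,d,k\ge1$ we have $D(n,kd)\ge k^nD(n,d)$.
\end{lemma}

\begin{proof}
Let $x$ be an isolated real solution, of degree $D(n,d)$, of a system of degree
at most $d$. For rational $t$ with $t_i<x_i$ for all $i$, substitute $y_i^k+t_i$
for the $i$th variable. The new system has degree at most $kd$, and the point
$y$ with positive coordinates $y_i=(x_i-t_i)^{1/k}$ is an isolated real
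solution.

Let $O$ be the set of conjugates of $x$. The variety $O\times\Aff^n$ is
irreducible over $\QQ$. The map $(x',y')\mapsto(x'_i-(y'_i)^k)_{i\in[n]}$ is
finite \'etale of degree $k^nD(n,d)$ over a nonempty Zariski open subset of
$\Aff^n$. By Theorem~\ref{thm:hilbert} we can choose $t$ so that $\GQ$ acts
transitively on its fibre. In that fibre $y'$ determines $x'$, so $y$ has degree
$k^nD(n,d)$.
\end{proof}

\begin{proof}[Proof of part (iii) of the main theorem]
Let $0<\epsilon<1$, and fix $d_0\ge3$ with $(2d_0-3)/d_0>2-\epsilon$. By
Theorem~\ref{thm:lower} there is $n_0$ such that $D(n,d_0)\ge(2d_0-3)^n$ for
$n\ge n_0$. For such $n$, and for $d\ge d_0$, Lemma~\ref{lem:subst} gives
\[
D(n,d)^{1/n}\ \ge\ \lfloor d/d_0\rfloor\,(2d_0-3) \enspace .
\]
The right-hand side does not depend on $n$, and it exceeds $(2-\epsilon)d$ for
large $d$. So no constant $C<2$ is admissible, while $C=2$ is admissible by
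Theorem~\ref{thm:upper}.
\end{proof}

An algorithm that is asked for just one real solution cannot avoid these degrees
by choosing a different solution.

\begin{corollary}
\label{cor:sampling}
For $d\ge2$ there is a system of integer polynomials of degree at most $d$ in
$n+1$ variables that has exactly two real solutions, both of degree at least
$D(n,d)$.
\end{corollary}

\begin{proof}
Take a system with an isolated real solution of degree $D(n,d)$. Choose a closed
ball, with rational centre $z$ and rational radius $R$, that contains this
solution in its interior and contains no other real solution. Add a variable
$x_0$ and the equation $x_0^2+\sum_{i=1}^n(x_i-z_i)^2=R^2$.
\end{proof}

Over $\CC$ there is no such phenomenon. Intersecting the top-dimensional part of
a nonempty complex solution set in $\CC^n$ with a general rational affine
subspace of complementary dimension gives a nonempty $\GQ$-stable set of at most
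$d^n$ solutions.

Finally, Hansen et al.\ \cite{HKLMT} also asked about the coefficients of the
defining polynomial. For $m$ equations with coefficients of bitsize $\tau$, they
bounded the bitsize by $2n(\tau+4n\log_2(dm))(2d+1)^{n-1}$. Together with the
main theorem, the next corollary shows that the base $2d+1$ in this bound cannot
be lowered below $2d-2$, or below $3$ when $d=2$.

\begin{corollary}
\label{cor:bits}
Fix $n$ and $d$. For all large $\tau$ there is a system of degree at most $d$ in
$n$ variables, with integer coefficients of bitsize at most $\tau$, that has an
isolated real solution with the following property: the primitive minimal
polynomial of its first coordinate has a coefficient of bitsize at least
$\frac{\tau}{d}D(n,d)-O(1)$.
\end{corollary}

\begin{proof}
Take an isolated real solution whose first coordinate has degree $D(n,d)$, and
let $f\in\ZZ[z]$ be the primitive minimal polynomial of that coordinate.
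Translating the first variable by $2^j$ gives a system with coefficients of
bitsize at most $dj+O(1)$. The translated coordinate has primitive minimal
polynomial $f(z-2^j)$, whose constant term has bitsize at least $jD(n,d)-O(1)$
for large $j$. Take $j=\tau/d-O(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACIT}
A.~Asadi, K.~Chatterjee, R.~Ibsen-Jensen, and P.~Totzke.
Approximating the values of concurrent stochastic games in polynomial time.
arXiv:2612.28612, 2026.

\bibitem{AOB}
L.~Attia and M.~Oliu-Barton.
A formula for the value of a stochastic game.
{\em Proc. Natl. Acad. Sci. USA}, 116:26435--26443, 2019.

\bibitem{BB}
S.~Barone and S.~Basu.
On a real analogue of Bezout inequality and the number of connected components
of sign conditions. arXiv:1303.1577, 2013.

\bibitem{BPR}
S.~Basu, R.~Pollack, and M.-F. Roy.
{\em Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

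\bibitem{BCN}
A.~F. Beardon, T.~K. Carne, and T.~W. Ng.
The critical values of a polynomial.
{\em Constr. Approx.}, 18:343--354, 2002.

\bibitem{Chmutov}
S.~V. Chmutov.
Examples of projective surfaces with many singularities.
{\em J. Algebraic Geom.}, 1:191--196, 1992.

\bibitem{Davis}
C.~Davis.
Extrema of a polynomial.
{\em Amer. Math. Monthly}, 64:679--680, 1957.

\bibitem{Eke}
T.~Ekedahl.
An effective version of Hilbert's irreducibility theorem.
In {\em S\'eminaire de Th\'eorie des Nombres, Paris 1988--1989}, pages
241--249. Birkh\"auser, 1990.

\bibitem{HKLMT}
K.~A. Hansen, M.~Kouck\'y, N.~Lauritzen, P.~B. Miltersen, and E.~P. Tsigaridas.
Exact algorithms for solving stochastic games.
arXiv:1202.3898, 2012. Extended abstract in STOC 2011.

\bibitem{JPT}
G.~Jeronimo, D.~Perrucci, and E.~Tsigaridas.
On the minimum of a polynomial function on a basic closed semialgebraic set and
applications. {\em SIAM J. Optim.}, 23:241--255, 2013.

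\bibitem{Jou}
J.-P. Jouanolou.
{\em Th\'eor\`emes de Bertini et applications}. Birkh\"auser, 1983.

\bibitem{Milnor}
J.~Milnor.
On the Betti numbers of real varieties.
{\em Proc. Amer. Math. Soc.}, 15:275--280, 1964.

\bibitem{MB}
L.~Moret-Bailly.
Groupes de Picard et probl\`emes de Skolem II.
{\em Ann. Sci. \'Ecole Norm. Sup.}, 22:181--194, 1989.

\bibitem{NR}
J.~Nie and K.~Ranestad.
Algebraic degree of polynomial optimization.
{\em SIAM J. Optim.}, 20:485--502, 2009.

\bibitem{OB}
M.~Oliu-Barton.
New algorithms for solving zero-sum stochastic games.
{\em Math. Oper. Res.}, 46:255--267, 2021.

\bibitem{Serre}
J.-P. Serre.
{\em Topics in Galois Theory}. Jones and Bartlett, 1992.

\bibitem{Sha}
I.~R. Shafarevich.
{\em Basic Algebraic Geometry 1}. Springer, 2nd edition, 1994.

\bibitem{Shapiro}
B.~Shapiro.
Problems around polynomials: the good, the bad and the ugly.
arXiv:1503.05295, 2015.

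\end{thebibliography}

\end{document}
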